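# SLOW CONVERGENCE OF THE HIGHER ORDER POWER METHOD ON TYPICAL LARGE TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order power method (HOPM) is the standard iteration for rank one approximation of a real tensor. Hu and Li proved that it converges linearly for almost every tensor, so sublinear convergence is confined to a null set. We show that in high dimension most tensors nevertheless have very slow runs. We consider $n\times\cdots\times n$ Gaussian tensors of fixed order $d\ge3$ as $n\to\infty$, and open sets of starting points that depend on the tensor. First, for every fixed large $K$, the worst case bound $K^{-1/2}$ on the smallest gradient among $K$ iterations is attained up to a power of $\log K$, with probability tending to one. Second, for every integer $p\ge3$ and with probability arbitrarily close to one, the error of some runs is of exact order $k^{-1/(p-2)}$ for exponentially many iterations. Third, the slowest linear convergence factor $R$ at a local maximizer satisfies
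$$-\frac1n\log(1-R)\longrightarrow\frac d4\log(d-1)-\frac{d-2}2\qquad\text{in probability}.$$
The proofs show that prescribed degenerate landscapes occur, approximately, at exponentially many places in a typical tensor.

*2020 Mathematics Subject Classification.* 15A69; 60G15; 65F99; 90C26.

*Key words and phrases.* Tensor, rank one approximation, higher order power method, Gaussian tensor, sublinear convergence, R-linear convergence.

## 1. Introduction

Approximating a tensor by one of rank one is a basic task in signal processing and data analysis. It amounts to maximizing a multilinear form over a product of spheres. The higher order power method [8], which agrees with alternating least squares up to scaling, maximizes over one sphere at a time.

The asymptotic behavior of this method on a fixed tensor has been studied in detail. Wang and Chu [25] proved convergence for generic tensors, and Uschmajew [24] proved it for all tensors. Espig and Khachatryan [11] gave examples with superlinear, linear and sublinear convergence. Hu and Li [16] showed that the errors in the iterates and in the values are always $O(k^{-1/(p-2)})$ and $O(k^{-p/(p-2)})$, with an explicit $p$ depending on the format. They also showed that almost every tensor has only nondegenerate singular vector tuples, so that HOPM converges R-linearly from every admissible starting point. Generic nondegeneracy and generic linear convergence have since been established in other settings [15, 17].

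These genericity theorems do not estimate the linear rate or the time at which it sets in. Three questions therefore remain. Does a typical tensor admit a better complexity bound, uniform in the starting point, than an arbitrary one? For how long can a run on a typical tensor look sublinear? How slow can the eventual linear rate be?

We answer them for $n\times\cdots\times n$ tensors of fixed order $d\ge3$ with independent $N(0,1/n)$ entries, as $n\to\infty$. Since HOPM is scale invariant, probability here is the proportion of tensors on the unit sphere. Put
$$\Sigma_d=\frac d2\log(d-1)-(d-2)>0 .$$
Our contributions are the following.

1. For every fixed large $K$, with probability tending to one, there are runs whose first $K$ iterates all have gradient at least $K^{-1/2}(\log K)^{-C}$ and distance at least $(\log K)^{-C}$ from their limit (Theorem 5.1). The general upper bound for the smallest gradient is $O(K^{-1/2})$, so genericity improves it by at most a logarithmic factor.

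2. For every integer $p\ge3$ and every $0<a<2\Sigma_d/(p+1)$, with probability arbitrarily close to one, there are runs whose errors are of exact orders $k^{-1/(p-2)}$ and $k^{-p/(p-2)}$ for all $1\le k\le e^{an}$ (Theorem 6.2). The constants do not depend on $n$.

3. With probability tending to one, the slowest linear convergence factor at a local maximizer is $1-e^{-(\Sigma_d/2+o(1))n}$ (Theorem 7.1).

In each case the starting points form a nonempty open set that depends on the tensor. We make no claim about a uniformly random starting point.

Lower bounds of order $K^{-1/2}$ are known for specially constructed smooth functions [6]. For tensor power iteration, Wu and Zhou [26] proved polynomial lower bounds from random starts in an overcomplete model. In discrete local search, Michel and Scott [21] showed that slow runs can survive random perturbation of a designed instance.

The closest work on Gaussian landscapes counts critical points. Expected counts appear in [4] for spherical spin glasses and in [7, 9] for multilinear forms. The number $\Sigma_d/d$ is the exponent for local maxima found in [4]. Second moments were studied by Subag [22] and, for bipartite models, by Kivimae [19]. The one-variable function at the end of our Lemma 3.3 comes from Subag's two-point formula.

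We also borrow several techniques: comparison with a planted model [1], amplification of a second moment bound by concentration [12], the second moment argument for exponentially small windows in number partitioning [18], and the angle doubling behind Nesterov's Chebyshev–Rosenbrock function [14]. The new ingredient is that a near-maximizer with any fixed number of flat directions, and with prescribed small quadratic and cubic terms along them, can be planted at an arbitrarily small exponential cost.

Section 2 collects preliminaries. Section 3 finds copies of a planted pattern in a Gaussian tensor, and Section 4 computes the objective near each copy. Sections 5, 6 and 7 prove the three results.

## 2. Preliminaries

### 2.1. Notation

Tensors belong to $(\mathbb R^n)^{\otimes d}$, and $\mathbb S=(\mathbb S^{n-1})^d$. For $x\in\mathbb S$ let
$$\tau(x)=x_1\otimes\cdots\otimes x_d,\qquad G(x)=\langle\mathcal A,\tau(x)\rangle ,$$
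and let $\mathcal A\tau_i(x)\in\mathbb R^n$ be the contraction of $\mathcal A$ with all $x_j$, $j\ne i$. The spectral norm $\|\mathcal A\|=\max G$ is at most the Hilbert–Schmidt norm $\|\mathcal A\|_{\rm HS}$. The group $O(n)^d$ acts on tensors and on $\mathbb S$, and HOPM commutes with this action.

Positive constants $c,C$ may change from line to line and never depend on $n$. In Sections 2–5 they depend only on $d$ and on the order of differentiation under discussion. We write $A\asymp B$ for $cB\le A\le CB$. "With high probability" means with probability tending to one as $n\to\infty$.

Let $e_0,\dots,e_{n-1}$ be the standard basis and $\mathbf e=(e_0,\dots,e_0)$. Near $\mathbf e$ we use the chart
$$x_i=\sqrt{1-\|\xi_i\|^2}\,e_0+\xi_i,\qquad \xi_i\perp e_0,$$
and write $f(\xi)$ for $G$ in this chart. On $\|\xi\|\le1/2$, the $j$th derivative of $f$ has operator norm at most $C_j\|\mathcal A\|$.

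We use the following dimension-free form of the implicit function theorem.

**Lemma 2.1 (Partial maximization).** *Let $Q\ge4$, and let $f(y,w)$ be smooth for $\|y\|,\|w\|\le1/Q$, with $y$ in a normed space and $w$ in a Euclidean space. Suppose that its derivatives of orders $1,\dots,j+3$ are bounded by $Q$, that $\nabla_wf(0)=0$, and that $\nabla_w^2f(0)\preceq-I/Q$. Then for $\|y\|\le Q^{-C}$ the function $f(y,\cdot)$ is $1/(2Q)$-strongly concave on $\|w\|\le Q^{-3}$ and has an interior maximizer $w(y)$. The derivatives of $w(y)$ and of $F(y)=f(y,w(y))$ up to order $j$ are bounded by $Q^C$. Moreover,*
$$DF(y)=D_yf(y,w(y)),\qquad \|DF(y)\|\le Q^C\|Df(y,w)\|\quad\text{for }\|w\|\le Q^{-3}.$$

*Proof.* The bound on third derivatives gives strong concavity. Since $\|\nabla_wf(y,0)\|\le Q\|y\|$, the maximizer is interior. Differentiating $\nabla_wf(y,w(y))=0$ repeatedly gives the derivative bounds. The last inequality follows from $\|w-w(y)\|\le2Q\|\nabla_wf(y,w)\|$. □

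### 2.2. The higher order power method

Start from $x^{(0)}\in\mathbb S$ with $G(x^{(0)})\ne0$. One iteration successively replaces $x_i$ by $\mathcal A\tau_i(x)/\|\mathcal A\tau_i(x)\|$ for $i=1,\dots,d$. The iterates $x^{(k)}$ converge to a critical point $x^*$ of $G$ [24]. We put $\sigma_k=G(x^{(k)})$ and $\sigma^*=G(x^*)$, and call
$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}$$
the *convergence factor* of the run.

Join the old and new vector in each update by the shorter great circle arc. This gives the *path* of the run, along which $G$ is nondecreasing.

**Lemma 2.2.** *If $\|\mathcal A\|\le C$ and $\sigma_0\ge1$, then*
$$\|x^{(k+1)}-x^{(k)}\|\asymp\|\operatorname{grad}G(x^{(k)})\|,\qquad \sigma_{k+1}-\sigma_k\asymp\|\operatorname{grad}G(x^{(k)})\|^2 .$$
*In particular, the path of the first $K$ iterations has length at most $C\sqrt K$, and*
$$\min_{k\le K}\|\operatorname{grad}G(x^{(k)})\|\le CK^{-1/2}.\tag{1}$$

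*Proof.* An update that moves $x_i$ by $s_i$ increases $G$ by $\frac12\|\mathcal A\tau_i(x)\|\,\|s_i\|^2$. The tangent of the angle through which $x_i$ turns is the norm of the current $i$th partial gradient divided by the current value of $G$. This partial gradient differs from the one at $x^{(k)}$ by at most $C\sum_{j<i}\|s_j\|$. Induction on $i$ gives the two comparisons. Summing over $k$ and applying the Cauchy–Schwarz inequality gives the rest. □

Let $H$ be minus the Hessian of $f$ at some point. Let $D$ be its block diagonal and $T$ its block lower triangular part, including $D$. The $i$th partial gradient vanishes after the $i$th update. Hence an iteration that starts at $\xi$ and stays within distance $\varepsilon$ of that point has a displacement $s$ satisfying
$$(T+O(\varepsilon))\,s=\nabla f(\xi).\tag{2}$$
For any symmetric block matrix $H$ with $T$ invertible, the relation $T+T^{\mathsf T}=H+D$ gives
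$$\langle\omega-v,H(\omega-v)\rangle=\langle\omega,H\omega\rangle-\langle v,Dv\rangle,\qquad v=T^{-1}H\omega .\tag{3}$$

### 2.3. Gaussian tensors

Throughout, $\mathcal Z$ has independent $N(0,1/n)$ entries. Put $u_0=2\sqrt{d-1}$, and let $\mu$ be the semicircle law on $[-u_0,u_0]$. We need four standard facts.

**(G1)** For some $C_0=C_0(d)\ge1$, $\|\mathcal Z\|\le C_0$ with probability at least $1-e^{-n}$ [23].

**(G2)** A standard Gaussian vector $g$ satisfies $\mathbb P(g\in A)\,\mathbb P(\operatorname{dist}(g,A)\ge s)\le e^{-s^2/4}$. A 1-Lipschitz function of $\mathcal Z$ has variance at most $1/n$ [20].

**(G3)** Let $M$ be symmetric with $d\times d$ blocks of size $n-O(1)$, zero diagonal blocks, and independent $N(0,1/n)$ entries in the blocks above the diagonal. Then $\|M\|\to u_0$ and the spectral distribution tends to $\mu$, in probability [3, 5]. A fixed deviation in the bounded Lipschitz metric has probability at most $e^{-cn^2}$, with $c$ depending on the deviation [13].

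**(G4)** For fixed $k$, the $k\times k$ corner $R$ of a Haar orthogonal $n\times n$ matrix has density $n^{O(1)}\det(I-R^{\mathsf T}R)^{(n-2k-1)/2}$ [10]. This is at most $n^{O(1)}e^{-n\|R\|_F^2/2}$.

## 3. Degenerate patterns in Gaussian tensors

### 3.1. Planted tensors

For $x\in\mathbb S$, let $W_x$ be spanned by the tensors obtained from $\tau(x)$ by changing at most one factor. Let $\Pi_x$ be the orthogonal projection onto $W_x$, and $\Pi=\Pi_{\mathbf e}$. The tensor $\Pi_x\mathcal A$ records the value and gradient of $G$ at $x$.

Fix $q\ge1$ and identify $\mathbb R^q$ with $\operatorname{span}(e_1,\dots,e_q)$. Let $\mathcal S_{ij}$ be the sum over $a=1,\dots,q$ of the tensor with $e_a$ in modes $i,j$ and $e_0$ elsewhere. Put
$$\mathcal S=\sum_{i<j}\mathcal S_{ij},\qquad \theta_0=(d-1)^{-1/2},\qquad \mathcal B_0=u_0\tau(\mathbf e)+\theta_0\mathcal S .$$
Call $\mathcal B\in\operatorname{span}(e_0,\dots,e_q)^{\otimes d}$ *$\delta$-admissible* if
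$$\Pi\mathcal B=u\tau(\mathbf e)\ \text{ for some }u,\qquad \|\mathcal B-\mathcal B_0\|_{\rm HS}\le\delta q^{-3}.$$
The associated *planted tensor* is $\mathcal P=\mathcal B+(I-\Pi)\mathcal Z$.

For $U,U'\in O(n)^d$ write $x=U\mathbf e$ and $x'=U'\mathbf e$. Their overlaps are $r_i=\langle x_i,x_i'\rangle$, and we put $P=\prod_ir_i$.

**Proposition 3.1 (Many copies of a planted pattern).** *There is $\delta_0=\delta_0(d)>0$ with the following property. Fix $q$, $0<\delta\le\delta_0$ and $\alpha,\eta>0$. Let $\mathcal B$, which may depend on $n$, be $\delta$-admissible. Let $\Gamma_n$ be sets of tensors with $\mathbb P(\mathcal P\in\Gamma_n)\to1$. Then with high probability there is a probability measure $\nu$ on $O(n)^d$, depending on $\mathcal Z$, such that:*

1. *for $\nu$-almost every $U$, the tensor $U^{-1}\mathcal Z$ is within Hilbert–Schmidt distance $\eta$ of $\Gamma_n$;*
2. $\nu^{\otimes2}(\|r\|\ge\alpha)\le e^{-c\alpha^2n}$;
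3. $\nu^{\otimes2}(|P|\ge1-\delta)\le e^{-(\Sigma_d-C\delta)n}$.

### 3.2. Two-point estimates

Fix $\gamma\in[1/2,1)$. Let $L_U$ be the density of the law $N(U\mathcal B,(I-\gamma\Pi_x)/n)$ with respect to the law of $\mathcal Z$. Let $L_x^0$ be the same density with mean $u\tau(x)$. Put $s_i=r_i^2$ and $t=\gamma P$. For almost every $r$ define
$$h(r)=\frac12\sum_i\log\frac{1-s_i}{1-t^2/s_i},\qquad \Delta=1+t+t\sum_i\frac{1-s_i}{s_i-t},\qquad E(r)=\frac t\Delta .$$

**Lemma 3.2.** *Put $J=\prod_i(1-t^2/s_i)^{-(n-2)/2}$. With $C_\gamma$ independent of $n$,*
$$\mathbb E\,L_UL_{U'}\le C_\gamma J\,e^{n\langle U\mathcal B,U'\mathcal B\rangle},\qquad \mathbb E\,L_x^0L_{x'}^0\le C_\gamma J\,e^{nu^2E/\gamma}.\tag{4}$$
*If $E>0$, then $0<t<\min_is_i$, and hence $E\le|P|$. Also $\|\Pi_x\Pi_{x'}\|\le C\|r\|$.*

*Proof.* Let $X=U\mathcal B+\mathrm i\sqrt\gamma\,\Pi_x\mathcal Z'$, with $\mathcal Z'$ an independent copy of $\mathcal Z$, and extend the inner product bilinearly. Comparing Laplace transforms shows that
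$$L_U(\mathcal A)=\mathbb E\exp\big(n\langle X,\mathcal A\rangle-n\langle X,X\rangle/2\big).$$
With $X'$ defined independently from $U'$, a Gaussian integration gives
$$\mathbb E\,L_UL_{U'}=\mathbb E\,e^{n\langle X,X'\rangle}=(\det\mathbf G)^{-1/2}\exp\Big(n\langle U\mathcal B,U'\mathcal B\rangle-\frac{n\gamma}2\langle z,\mathbf G^{-1}z\rangle\Big).\tag{5}$$
Here $z=(\Pi_xU'\mathcal B,\Pi_{x'}U\mathcal B)$. The positive definite operator $\mathbf G$ on $W_x\oplus W_{x'}$ has identity diagonal blocks, and its off-diagonal blocks are $\gamma$ times the cross Gram matrix of the two spaces.

We compute that matrix. Replacing the $i$th factors by vectors orthogonal to both $x_i$ and $x_i'$ gives a block $(P/r_i)I_{n-2}$. The remaining block has size $d+1$. For it, use $\tau(x)$ and the tensors with $x_i$ replaced by the unit vector along $x_i'-r_ix_i$, and make the symmetric choice at $x'$. This block is
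$$A=P\big[ww^{\mathsf T}-\operatorname{diag}(0,1/s_1,\dots,1/s_d)\big],\qquad w_0=1,\quad w_i=\sqrt{1-s_i}/r_i .$$
Every entry of every block is $O(\|r\|^{d-2})$, which bounds $\Pi_x\Pi_{x'}$. Since $\|A\|\le1$, we have $(\det\mathbf G)^{-1/2}\le C_\gamma J$. This proves the first inequality in (4).

For $\mathcal B=u\tau(\mathbf e)$, the exponent in (5) is $nu^2[A(I+\gamma A)^{-1}]_{00}$. By the Sherman–Morrison formula this equals $nu^2E/\gamma$.

Finally,
$$\det(I+\gamma A)=\Delta\prod_i(1-t/s_i)>0.$$
If $t<0$, this forces $\Delta>0$ and $E<0$. If $t>0$, at most one $s_i$ is below $t$, because $s_is_j\ge P^2>t^2$. If one is, then $\Delta<0$ and $E<0$. □

**Lemma 3.3.** *Uniformly in $\gamma$, the function $\Psi=h+u_0^2\max(E,0)$ satisfies*
$$\Psi\le-c\|r\|^2,\qquad\text{and}\qquad \Psi\le-\Sigma_d+C(1-|t|)\quad\text{if }|t|\ge1/2 .$$

*Proof.* With cyclic indices,
$$1-t^2/s_i\ge1-s_{i+1}s_{i+2}\ge\sqrt{(1-s_{i+1}^2)(1-s_{i+2}^2)}.$$
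Therefore $h\le-\frac12\sum_i\log(1+s_i)\le-\|r\|^2/4$. Since $|P|\le|P|^{1-2/d}\|r\|^2$, the first claim holds if $E\le0$ or if $|P|$ is below a small constant.

We also have $1-t^2/s_i\ge P^2\sum_{j\ne i}(1-s_j)$. The arithmetic–geometric mean inequality then gives $h\le-\frac d2\log((d-1)P^2)$. This proves the second claim if $E\le0$.

Now suppose $E>0$, and hold $t$ fixed. Write $s_i=e^{-a_i}$, so that $0<a_i<\log(1/t)$. On this interval
$$\log\frac{1-e^{-a}}{1-t^2e^a}\ \text{ is concave},\qquad \frac{e^a-1}{1-te^a}\ \text{ is convex}.$$
Jensen's inequality gives $\Psi\le\psi(s,t)$, where $s=|P|^{2/d}\ge t^{2/d}$ and
$$\psi(s,t)=\frac d2\log\frac{s(1-s)}Y+\frac{4(d-1)t(s-t)}{X+Y},\qquad X=(d-1)t(1-s),\quad Y=s-t^2 .$$
Put $\beta=4XY/(X+Y)^2\le1$ and $N=s^2-2st^2+t^2>0$. Differentiation gives
$$s\,\partial_s\psi=-\frac d2\cdot\frac{(1-\beta)N+\beta(s-t)^2}{(1-s)Y},\qquad t\,\partial_t\psi=\frac{(1-\beta)\,d\,t^2(1-s)+\beta(s-t)^2}{(1-s)Y}.$$
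The first formula shows that $\Psi\le\psi(t^{2/d},t)$. Along the curve $t=s^{d/2}$ the two formulas give
$$s\frac{\mathrm d}{\mathrm ds}\psi(s,s^{d/2})=-\frac d2(1-\beta)\,\frac{s^2+\cdots+s^d-(d-1)s^d}{s-s^d}.$$
On this curve $Y=(1-s)(s+\cdots+s^{d-1})>X$, so $\beta<1$. Thus $\psi(s,s^{d/2})$ is strictly decreasing, with bounded derivative. Its limits at $0$ and $1$ are $0$ and $-\Sigma_d$. This proves both remaining cases, and also that $\Sigma_d>0$. □

### 3.3. Proof of Proposition 3.1

Choose $\gamma$ with $1-\gamma\le\delta q^{-3}$ and $2\sqrt{d(1-\gamma)}\le\eta/2$. All integrals over $U$ use Haar measure. The factors $n^{O(1)}$ below may depend on $q$ and $\gamma$.

*Step 1: truncation.* Since $\mathcal B-u\tau(\mathbf e)$ is orthogonal to $W_{\mathbf e}$, the average of $L_U$ over $U\mathbf e=x$ factors as $L_x^0w_x$. Here $w_x$ depends only on $(I-\Pi_x)\mathcal Z$. If $Q_1,\dots,Q_d$ are independent $q\times q$ Haar corners in dimension $n-1$, then
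$$\mathbb E\,w_x^2\le e^{C\delta q^{-2}n}\,\mathbb E\exp\Big(n\theta_0^2\sum_{i<j}\langle Q_i,Q_j\rangle\Big).$$
The exponent in the last expectation is at most $\frac n2\sum_i\|Q_i\|_F^2$. By (G4), $\mathbb E\,w_x^2\le n^{O(1)}e^{C\delta q^{-2}n}$.

Choose $\lambda=C\delta q^{-2}$ with a larger constant, so that $\mathbb E[w_x1_{w_x>e^{\lambda n}}]\to0$. Let $\widetilde L_U$ be $L_U$ multiplied by the indicator of the event
$$w_x\le e^{\lambda n}\quad\text{and}\quad \operatorname{dist}_{\rm HS}(U^{-1}\mathcal Z,\Gamma_n)\le\eta/2 .$$
Under the density $L_U$, the tensor $U^{-1}\mathcal Z$ has the law of $\mathcal P+\sqrt{1-\gamma}\,\Pi\mathcal Z$. Since $\|\Pi\mathcal Z\|_{\rm HS}^2\to d$ in probability, the variable $Z=\int\widetilde L_U\,dU$ satisfies $\mathbb EZ\to1$.

*Step 2: small overlaps.* Let $R_i$ be the $(q+1)\times(q+1)$ corner of $U_i^{\mathsf T}U_i'$, and put $\|R\|^2=\sum_i\|R_i\|_F^2$. Then
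$$\langle U\mathcal B,U'\mathcal B\rangle=\langle\mathcal B,(R_1\otimes\cdots\otimes R_d)\mathcal B\rangle .$$
Replace $\mathcal B$ by $\mathcal B_0$, and replace the top left entry $r_i$ of each $R_i$ by zero. Since $d\ge3$ and $\|\mathcal B_0\|_{\rm HS}^2\le Cq$, this changes the expression by at most $C(q\|r\|+\delta)\|R\|^2$.

After the replacement, only pairs $\mathcal S_{ij},\mathcal S_{kl}$ whose indices cover all modes contribute. Let $a_i,b_i,Q_i$ be the remaining column, row and square blocks of $R_i$. Each has operator norm at most one.

- If $d\ge5$, there is no contribution.
- If $d=4$, there are six terms, each at most $\frac13\|a_i\|\|a_j\|\|b_k\|\|b_l\|$. Their sum is at most $\|R\|^2/4$.
- If $d=3$, there are six terms, each at most $\frac12\|a_i\|\|b_j\|\|Q_k\|$. Their sum is at most $\|R\|^2/3$.

The last two bounds use the arithmetic–geometric mean inequality. Also $J\le e^{Cn\|r\|^4}$ for small $r$.

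Take $r_0=c/q$ with $c$ small, and take $\delta_0$ small. By (4) and (G4), for $\|r\|\le r_0$ the product of $\mathbb E\,L_UL_{U'}$ and the density of $R$ is at most $n^{O(1)}e^{-n\|R\|^2/8}$.

*Step 3: large overlaps.* For $\|r\|>r_0$, first average over $U,U'$ with $x,x'$ fixed, and use the truncation of $w_x$ and $w_{x'}$. The density of $r$ is at most $n^{O(1)}\prod_i(1-s_i)^{(n-3)/2}$. By (4), the contribution per unit volume of $r$ is at most
$$n^{O(1)}\exp\big((n-3)\Psi(r)+C\delta q^{-2}n\big).$$
For small $\delta_0$, Lemma 3.3 bounds this by $n^{O(1)}e^{-cn\|r\|^2}$. When $|P|\ge1-\delta$, it also gives the bound $e^{-(\Sigma_d-C\delta)n}$.

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb EZ^2\le n^{O(1)}$. By the Paley–Zygmund inequality, $Z\ge1/2$ with probability at least $n^{-O(1)}$. On this event put $d\nu=\widetilde L_U\,dU/Z$.

By Markov's inequality and the bounds above, properties 2 and 3 hold, after adjusting $c$ and $C$, outside an exponentially small part of the event. So a set of tensors of probability at least $n^{-O(1)}$ carries measures satisfying properties 1–3 with $\eta/2$ in place of $\eta$. By (G2), $\mathcal Z$ lies within $\eta/2$ of this set with high probability. We use the measure of a nearby member. □

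## 4. The objective function near a planted point

We now choose $\mathcal B$ so that, after maximizing over all but $q$ directions, the objective is close to a prescribed polynomial. For $0<\kappa<1/2$ put
$$\theta=(1+\kappa)\theta_0,\qquad u=(d-1)\theta+\frac1\theta .$$
Then $u-u_0\asymp\kappa^2$ and $\int(u-\lambda)^{-1}d\mu(\lambda)=1/((d-1)\theta)$. Define
$$a_*=1+(d-1)\int\frac{d\mu(\lambda)}{(u-\lambda)^2},\qquad c_*=\frac{d(d-2)}8\Big((d-1)\theta-\frac1\theta\Big)a_*^2 .$$
With $Q=2q/\kappa$, we have $Q^{-C}\le c_*\le Q^C$.

Let $\mathcal C=(\mathcal C_2,\mathcal C_3)$ be symmetric tensors of orders two and three on $\mathbb R^q$, of Hilbert–Schmidt norm at most $q^3$. For a scale $\ell>0$ put
$$\mathcal B=u\tau(\mathbf e)+\theta\mathcal S+c_*\big(\ell^2\,\mathcal C_2\otimes e_0^{\otimes(d-2)}+\ell\,\mathcal C_3\otimes e_0^{\otimes(d-3)}\big),\tag{6}$$
$$g_{\mathcal C}(y)=-\|y\|^4+\mathcal C_3(y,y,y)+\mathcal C_2(y,y).$$
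The tensor $\mathcal B$ is $\delta$-admissible if $\kappa\le c\delta q^{-4}$ and $\ell\le Q^{-C}$.

Let $\iota y=(y,\dots,y)$ for $y\in\mathbb R^q$. Let $V$ be the orthogonal complement of $\iota\mathbb R^q$ in the chart. For the planted tensor $\mathcal P$ and a radius $\varrho$, define
$$F(y,\mathcal C)=\frac1{c_*\ell^4}\Big(\max_{w\in V,\ \|w\|\le\varrho}f(\ell\iota y+w)-u\Big),\qquad\|y\|\le2 .$$

**Proposition 4.1 (Reduced objective).** *Fix $j\ge1$. There is a radius $\varrho=Q^{-O(1)}$ such that the following holds for fixed $q,\kappa$ and fixed $\ell\le Q^{-C}$.*

1. *With high probability, Lemma 2.1 applies to this maximization with constants $Q^{O(1)}$. The maximizing point is $\ell\Lambda y+O(Q^C\ell^2)$ in the $C^j$ norm. Here $\Lambda$ is linear, and $\|(\Lambda y)_i\|^2=(a_*+o(1))\|y\|^2$ for each mode $i$.*
2. *There are deterministic functions $\overline F_n(y,\mathcal C)$, invariant under the simultaneous action of $O(q)$ on $y$ and $\mathcal C$, with $\nabla_y\overline F_n(0,\mathcal C)=0$, such that*
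$$\|F-\overline F_n\|_{C^j}\to0\ \text{ in probability},\qquad \|\overline F_n-g_{\mathcal C}\|_{C^j}\le Q^C\ell\ \text{ for large }n .$$
*These norms include derivatives with respect to $\mathcal C$.*

*Proof.* At $\ell=0$, expand
$$f(\xi)=u-\tfrac12\langle\xi,H\xi\rangle+f_3(\xi)+f_4(\xi)+O(\|\xi\|^5),\qquad H=uI-M-\theta S .$$
Here $M$ is as in (G3). The matrix $S$ has zero diagonal blocks, and each off-diagonal block is the projection onto $\mathbb R^q$. The form $f_3$ is a sum of independent Gaussian trilinear forms, one for each triple of modes, and is independent of $M$.

Work on the event $\Omega_n$ that $\|\mathcal Z\|\le C_0$ and $\|M\|\le(u+u_0)/2$. Since $S\preceq0$ on $V$, we have $H\succeq c\kappa^2I$ on $V$. Lemma 2.1 therefore applies. The maximum of $f(\iota y+w)$ and its maximizing point are smooth in $(y,\ell,\mathcal C)$, with derivatives bounded by $Q^C$.

Let $\xi=\Lambda y$ minimize $\langle\xi,H\xi\rangle$ on $\iota y+V$. This is the linear part of the maximizing point. The Taylor polynomial of degree four of the maximum, in the variables $(y,\ell)$, is
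$$u-\tfrac12\langle\xi,H\xi\rangle+f_3(\xi)+f_4(\xi)+\tfrac12\langle b,H_V^{-1}b\rangle+c_*\big(\ell^2\mathcal C_2(\xi_1,\xi_2)+\ell\,\mathcal C_3(\xi_1,\xi_2,\xi_3)\big).\tag{7}$$
Here $H_V$ is the compression of $H$ to $V$, and $b$ is the projection of $\nabla f_3(\xi)$ onto $V$. We find the limit in probability of each term for fixed $y$.

*Quadratic term.* Split the chart into $(\mathbb R^q)^d$, with index 0, and its complement, with index 1. The blocks $M_{00},M_{10},M_{11}$ are independent, and $M_{00}\to0$. Let $\mathsf R=(uI-M_{11})^{-1}$. By (G2), (G3) and symmetry between the modes, each diagonal block of $\mathsf R^k$ has trace
$$n\Big(\int(u-\lambda)^{-k}d\mu+o(1)\Big),\qquad k=1,2.$$
The columns of $M_{10}$ are independent Gaussian vectors, each supported on $d-1$ modes. Thus $M_{10}^{\mathsf T}\mathsf RM_{10}\to I/\theta$. The Schur complement of $H$ on $(\mathbb R^q)^d$ consequently tends to $\theta((d-1)I-S)$. This matrix is positive semidefinite with kernel $\iota\mathbb R^q$.

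It follows that $\langle\xi,H\xi\rangle\to0$, and that the two components of $\xi$ are $\iota y+o(1)$ and $\mathsf RM_{10}\iota y+o(1)$. The vector $M_{10}\iota y$ has covariance $(d-1)\|y\|^2I/n$. Hence $\|\xi_i\|^2\to a:=a_*\|y\|^2$ for every $i$. This proves part 1.

*Cubic and quartic terms.* Condition on $M$. The Gaussian forms of orders three and four, evaluated at $\xi$, have variance $O(1/n)$ and tend to zero. The rest of $f_4$ comes from the square roots in the chart. Since $\langle\xi,(M+\theta S)\xi\rangle\to uda$, we obtain
$$f_4(\xi)\to\frac{d(d-2)}8ua^2-\frac{d-2}2a\cdot\frac{uda}2=-\frac{d(d-2)}8ua^2 .$$
Off the span of the $d$ vectors $\xi_i$, the Gaussian vector $\nabla f_3(\xi)$ has independent coordinates of variance $\big(\binom{d-1}2a^2+o(1)\big)/n$. Its projection onto that span tends to zero. By (G3) and interlacing, $n^{-1}\operatorname{tr}H_V^{-1}\to d/((d-1)\theta)$. Therefore
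$$\tfrac12\langle b,H_V^{-1}b\rangle\to\frac{d(d-2)}{4\theta}a^2 .$$
The two quartic contributions add up to $-c_*\|y\|^4$.

Now replace $y$ by $\ell y$ in (7) and apply Taylor's theorem. This gives $\|F-g_{\mathcal C}\|_{C^j}\le Q^C\ell+o(1)$.

Finally, put $\overline F_n=\mathbb E[F\mid\Omega_n]$. This function has the stated invariance, and its gradient vanishes at $y=0$ because $\nabla f(0)=0$. For fixed $(y,\mathcal C)$, the maximum defining $F$ is a 1-Lipschitz function of $\mathcal Z$. So $F-\overline F_n\to0$ pointwise in probability, by (G2). The uniform $C^{j+1}$ bounds on $\Omega_n$ upgrade this to convergence in $C^j$. □

## 5. The worst case rate on typical tensors

Our first theorem shows that (1) is sharp on Gaussian tensors up to a logarithmic factor.

**Theorem 5.1 (Worst case complexity is typical).** *For each $d\ge3$ there are $C,K_0$ with the following property. Fix $K\ge K_0$. With high probability as $n\to\infty$, the tensor $\mathcal Z$ has a nonempty open set of starting points with $\sigma_0\ge1$ for which*
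$$\|\operatorname{grad}G(x^{(k)})\|\ge\frac1{\sqrt K\,(\log K)^C},\qquad \|x^{(k)}-x^*\|\ge\frac1{(\log K)^C}\qquad(0\le k\le K).$$

*Proof.* We plant a long, gently sloping valley.

*Step 1: the model.* Let $h$ be a large integer, and write $z=(z_0,\dots,z_h)\in\mathbb R\times\mathbb C^h=\mathbb R^{2h+1}$. The circle acts by fixing $z_0$ and sending $z_j$ to $e^{\mathrm i2^{j-1}\vartheta}z_j$. Define a linear map $N$ on real symmetric matrices by
$$N(zz^{\mathsf T})=\big((|z_j|^2-z_0^2)_{1\le j\le h},\ (z_0z_{j+1}-z_j^2)_{1\le j<h}\big).$$
Then $\|N\|\le Ch$, and $L=(I-N^{\mathsf T}N/\|N\|^2)^{1/2}$ commutes with the induced circle action.

Let $y=(z,Y)$, with $Y$ a symmetric matrix, so that the dimension is $q\asymp h^2$. Denote the orthogonal circle action on $y$ by $O_\vartheta$. The polynomial
$$g(y)=-\|y\|^4+\langle Y,L(zz^{\mathsf T})\rangle$$
is invariant under this action.

For $\hat z=z/\|z\|$ we have $\|L(\hat z\hat z^{\mathsf T})\|^2=1-\|N(\hat z\hat z^{\mathsf T})\|^2/\|N\|^2$. Maximizing over $\|z\|$ and $Y$ gives
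$$g(y)\le g^*\|L(\hat z\hat z^{\mathsf T})\|^4,\qquad g^*=1/432,$$
with equality attained for each $\hat z$. So $g$ attains its maximum $g^*$ at a point $y^0$ with $z_0=\cdots=z_h>0$.

Put $\epsilon=h^{-6}$. If $g(y)\ge g^*-\epsilon$, then $\|y\|<1$, $\|z\|\ge c$ and $\|N(\hat z\hat z^{\mathsf T})\|\le Ch^{-2}$. Consequently
$$|z_j|\asymp h^{-1/2}\quad(0\le j\le h),\qquad z_0z_{j+1}/z_j^2=1+O(1/h)\quad(1\le j<h).\tag{8}$$

*Step 2: a gradient bound in the valley.* Choose $\mathcal C(\vartheta)$ so that
$$g_{\mathcal C(\vartheta)}(y)=g(y)+\frac\epsilon{10}\operatorname{Im}(e^{2\mathrm i\vartheta}z_1^2).$$
Plant $\mathcal C(0)$ by (6), with $\delta=\delta_0$, $\kappa=c\delta_0q^{-4}$, and $\ell$ a sufficiently large negative power of $h$. Write $\xi=\ell\iota y+w$ and consider
$$\Omega=\{\xi:\ \|y\|\le2,\ \|w\|\le\varrho,\ f(\xi)\ge u+c_*\ell^4(g^*-\epsilon/2)\}.$$
By Proposition 4.1, the following statements hold with high probability for the planted tensor.

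Every point of $\Omega$ satisfies $g(y)\ge g^*-\epsilon$, and hence (8). It also satisfies $\|y\|<1$ and, by strong concavity in $w$, $\|w\|<\varrho$. The maximizing point above $y^0$ has value at least $u+c_*\ell^4(g^*-\epsilon/4)$.

Invariance gives $\overline F_n(O_\vartheta y,\mathcal C(0))=\overline F_n(y,\mathcal C(\vartheta))$. Differentiating the right side, we get
$$\frac{\mathrm d}{\mathrm d\vartheta}\Big|_{\vartheta=0}\overline F_n(O_\vartheta y,\mathcal C(0))=\frac\epsilon5\operatorname{Re}z_1^2+O(h^C\ell).$$
This is at least $c\epsilon/h$ when (8) holds and $|\arg z_1|\le1/2$. The generator of $O_\vartheta$ has norm at most $2^h$. The $C^1$ convergence in Proposition 4.1 and the last inequality of Lemma 2.1 give
$$\|\nabla f(\xi)\|\ge2^{-h}h^{-C}\qquad\text{for }\xi\in\Omega\text{ with }|\arg z_1|\le1/2 .\tag{9}$$

Let $\Gamma_n$ be the set of planted tensors with these properties. Apply Proposition 3.1 with $\eta$ sufficiently small in terms of $h$. After a rotation, $\mathcal Z$ is within $\eta$ of a member of $\Gamma_n$, and we use the set $\Omega$ of that member. Inequality (9), with a larger $C$, then holds for $\mathcal Z$ as well.

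*Step 3: the run.* Start close to the maximizing point above $y^0$. The objectives of the two tensors differ by at most $\eta$, and the objective of $\mathcal Z$ is nondecreasing along the path. So the entire path stays in $\Omega$.

Choose continuous arguments $\vartheta_j$ of $z_j$ along the path, initially close to zero. By (8), $z_0$ stays positive and $|\vartheta_{j+1}-2\vartheta_j|\le C/h$. Therefore
$$|\vartheta_h-2^{h-1}\vartheta_1|\le C2^h/h .$$
Before $|\vartheta_1|$ reaches $1/4$, the angle $\vartheta_h$ must change by at least $c2^h$. This requires path length at least $c\ell2^hh^{-1/2}$. By Lemma 2.2, $|\vartheta_1|\le1/4$ during the first $4^hh^{-C}$ iterations, and (9) applies to all of them.

The limit $x^*$ is a critical point in $\Omega$, so it has $|\arg z_1|>1/2$. Its distance from each of these iterates is therefore at least $c\ell h^{-1/2}$.

Finally, take the least large $h$ with $4^hh^{-C}\ge K$. Then $h\asymp\log K$, and both bounds follow. □

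## 6. Exponentially long sublinear convergence

Proposition 3.1 produces copies of a pattern with any fixed accuracy. To obtain exponential accuracy, we add independent Gaussian noise in decreasing amounts. At each stage we keep the copies that the noise improves.

### 6.1. Improving the accuracy

**Lemma 6.1.** *Given $m\ge1$, $L\ge1$ and $\chi>0$, there is $\alpha>0$ with the following property. For any $Q,\varepsilon_1,b_1>0$ and $b_2>b>0$, there are $\eta>0$ and numbers $v_n\in(0,1)$ such that the statement below holds for large $n$.*

*Let $\mathcal A$ be a tensor and $\nu$ a probability measure on a set of indices $U$. Let $\Theta_U$ be a measurable family of smooth maps into $\mathbb R^m$, defined on the spectral norm ball of radius $\varepsilon_1$ about $\mathcal A$. Suppose that their second derivatives are bounded by $Q$ with respect to that norm, and that $\|\Theta_U(\mathcal A)\|\le\eta$. Suppose also that, at each point of the ball, their $m\times n^d$ Jacobian matrices $J_U$ satisfy:*

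- *(a) all singular values of $J_U$ lie in $[1/L,L]$;*
- *(b) $\|J_UJ_{U'}^{\mathsf T}\|\le\alpha$, except for pairs of $\nu^{\otimes2}$-measure at most $e^{-b_1n}$;*
- *(c) the $2m\times n^d$ matrix formed by $J_U$ and $J_{U'}$ has all singular values at least $1/L$, except for pairs of measure at most $e^{-b_2n}$.*

*Let $B$ be a Borel subset of $\{\|z\|\le n^{-2}\}$ with volume at least $e^{-bn}$. Then, with probability at least $1-\chi$, the tensor $\mathcal A+v_n\mathcal Z$ lies in the ball and $\Theta_U(\mathcal A+v_n\mathcal Z)\in B$ for some $U$.*

*Proof.* Constants $c,C$ in this proof depend only on $m$ and $L$.

*Step 1: a second moment bound.* Let $g$ be standard Gaussian, let $t\ge1$, and let $\nu'\le e^{\lambda n}\nu$ be a probability measure. Consider sets $D_U\subset\{\|z\|\le2t\}$ of volume at least $e^{-bn}$. Put
$$Y=\int\frac{1\{J_Ug\in D_U\}}{\mathbb P(J_Ug\in D_U)}\,d\nu'(U).$$
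Then $\mathbb EY=1$, and each denominator is at least $e^{-Ct^2}\operatorname{vol}D_U$.

Compare the joint probability for two indices with the product of their probabilities. The Gaussian density formula bounds the ratio by $e^{C\alpha t^2}$ for pairs satisfying (b), and by $e^{Ct^2}$ for pairs satisfying (c). For every pair it is at most $e^{Ct^2+bn}$. Thus
$$\mathbb EY^2\le e^{C\alpha t^2}+e^{Ct^2+2\lambda n}\big(e^{-b_1n}+e^{-(b_2-b)n}\big).\tag{10}$$

*Step 2: successive selection.* Choose $t_0$ large, and then $\alpha$ small, both in terms of $m,L,\chi$. Put
$$Q'=C_0^2Qt_0/\alpha,\qquad t_j=2^jt_0,\qquad \epsilon_j=\frac{t_j}{Q'\sqrt n}.$$
For a small constant $\epsilon$, let $j_*$ be the largest index with $\epsilon_{j_*}\le\epsilon$. Put $\eta=Q'\epsilon^2/4$ and $v_n^2=\sum_{j=0}^{j_*}\epsilon_j^2$.

Add independent tensors $\epsilon_j\mathcal Z_j$ in the order $j=j_*,\dots,0$. With high probability $\|\mathcal Z_j\|\le C_0$ for all $j$, so we remain in the ball if $\epsilon$ is small. Before round $j$ we maintain a probability measure $\nu'$ on indices for which
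$$\|\Theta_U\|\le Q'\epsilon_j^2=t_j\epsilon_j/\sqrt n\tag{11}$$
at the current tensor. Initially $\nu'=\nu$.

For $j\ge1$, take $g=\sqrt n\,\mathcal Z_j$ and evaluate $J_U$ at the current tensor. Let $D_U$ be the ball of radius $t_j/16$ about $-\sqrt n\,\Theta_U/\epsilon_j$. Suppose for the moment that the second term in (10) is $o(1)$. Then $Y\ge1/2$ with probability at least $\frac18e^{-C\alpha t_j^2}$. On that event, $J_Ug\in D_U$ on a set of $\nu'$-measure at least $e^{-Ct_j^2}$.

Apply (G2) with $s=t_j/(16L)$. Except with probability $8e^{-ct_j^2}$, the same conclusion holds with the radii doubled. Condition $\nu'$ on the successful indices. For them the linear approximation to the new $\Theta_U$ has norm at most $Q'\epsilon_j^2/8$. The Taylor remainder is at most $QC_0^2\epsilon_j^2\le Q'\epsilon_j^2/8$. So (11) holds for $j-1$.

The failure probabilities sum to less than $\chi/3$. The total loss of measure is at most $\exp(C\sum_jt_j^2)\le\exp(CQ'^2\epsilon^2n)$. For small $\epsilon$, the second term in (10) is therefore $o(1)$ in every round, as supposed.

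*Step 3: the last round.* The increment of $\Theta_U$, multiplied by $\sqrt n/\epsilon_0$, is $J_Ug+R_U(g)$. On the convex set $\|\mathcal Z_0\|\le C_0$, the remainder $R_U$ is bounded by $\alpha$ and is $o(1)$-Lipschitz. Extend it to all $g$ by composing with the nearest point projection onto this set.

Condition on the component of $g$ orthogonal to the rows of $J_U$. The map from $J_Ug$ to $J_Ug+R_U(g)$ is then a bi-Lipschitz bijection of $\mathbb R^m$, with constants $1+o(1)$, and it moves points by at most $\alpha$. On $\|z\|\le2t_0$ it changes the density by a factor between $e^{-C\alpha t_0^2}$ and $e^{C\alpha t_0^2}$. The same argument in $\mathbb R^{2m}$ applies to pairs satisfying (b) or (c).

Hence (10) also holds for these nonlinear variables. Take $D_U=\sqrt n\,(B-\Theta_U)/\epsilon_0$. We obtain
$$\mathbb P(Y>0)\ge1/\mathbb EY^2\ge e^{-C\alpha t_0^2}-o(1)\ge1-\chi/3,$$
which finishes the proof. □

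### 6.2. Sublinear runs

**Theorem 6.2 (Sublinear convergence for exponentially many iterations).** *Fix integers $d,p\ge3$, and numbers $0<a<2\Sigma_d/(p+1)$ and $\chi>0$. For large $n$, with probability at least $1-\chi$, the tensor $\mathcal Z$ has a nondegenerate local maximizer $x^*$ and a nonempty open set of starting points from which HOPM converges to $x^*$ with*
$$\|x^{(k)}-x^*\|\asymp k^{-\frac1{p-2}},\qquad \sigma^*-\sigma_k\asymp k^{-\frac p{p-2}}\qquad(1\le k\le e^{an}).$$
*The convergence factor $R$ of each such run satisfies $1-R\asymp e^{-an}$. The implied constants depend only on $d,p,a,\chi$.*

*Proof.* Take $q=p$. Choose $\delta\le\delta_0$ so that the exponent $b_2=\Sigma_d-C\delta$ in Proposition 3.1 exceeds $b=a(p+1)/2$. Fix $\kappa=c\delta q^{-4}$.

*Step 1: the model.* With the convention $y_k=0$ for $k>q$, let
$$g_\zeta(y)=-\sum_{i,j=1}^q(y_iy_j-y_{i+j})^2+\sum_{j=2}^p\zeta_j\,y_1y_{j-1}.$$
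This has the form $g_{\mathcal C}$. For small $\zeta$, its Hessian at zero is negative definite on $y_1=0$. Maximize locally over $y_2,\dots,y_q$, with $y_1=t$ fixed.

At $\zeta=0$ the maximizing curve is $(t,t^2,\dots,t^q)+O(t^{q+1})$, and the maximum is $O(t^{2q+2})$. The derivative of the maximum with respect to $\zeta_j$ is $t^j+O(t^{q+1})$. So the map from $\zeta$ to the Taylor coefficients of orders $2,\dots,p$ of the maximum is a local diffeomorphism.

Fix a small $\zeta^0$ for which these coefficients are $(0,\dots,0,-c_p)$ with $c_p>0$. We take it small enough that the Taylor coefficients $z_1,\dots,z_{p-2}\in\mathbb R^q$ of the maximizing curve, of orders $1,\dots,p-2$, remain linearly independent.

For small $\ell$, Proposition 4.1 and the inverse function theorem give deterministic parameters $\zeta_n=\zeta^0+O(\ell)$ for which $\overline F_n$ yields exactly the coefficients $(0,\dots,0,-c_p)$. Plant this pattern. Let $\Gamma_n$ consist of the planted tensors for which Proposition 4.1 holds with errors bounded by a sequence tending to zero.

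*Step 2: the maps $\Theta_U$.* Write $\xi=\ell\iota y+w$ and use the linear coordinate $t=y_1$. For a tensor in $\Gamma_n$, the Hessian of $f$ at zero is uniformly negative definite on $V'=\{t=0\}$. This follows from its negativity on $V$ and that of $\nabla^2F(0)$ on $y_1=0$.

Apply Lemma 2.1 with the tensor itself as an additional parameter. For all tensors in a fixed spectral norm neighborhood, we obtain a maximizing curve $\xi(t)$ and the function $\phi(t)=f(\xi(t))$. They depend smoothly on the tensor, with bounds independent of $n$, and $-\phi^{(p)}\asymp1$ near zero. Let $\bar t$ be the nearby zero of $\phi^{(p-1)}$, and put
$$\Theta=\Big(\frac{\phi^{(j)}(\bar t)}{j!\,\ell}\Big)_{j=1}^{p-2},\qquad \Theta_U(\mathcal A)=\Theta(U^{-1}\mathcal A).$$
On $\Gamma_n$ we have $\bar t=o(1)$ and $\Theta=o(1)$.

The derivative of $\phi(t)$ with respect to the tensor is $\tau$ evaluated at the point of $\mathbb S$ with coordinates $\xi(t)$. Differentiating $\bar t$ contributes only $o(1)$ on $\Gamma_n$, because $\phi^{(j+1)}(\bar t)=o(1)$ for $j\le p-2$. By Proposition 4.1, the $j$th row of $D\Theta$ is therefore
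$$D\tau(\mathbf e)\Lambda z_j+O(\ell)\tag{12}$$
in Hilbert–Schmidt norm, with a constant independent of $\ell$. This remains true on a neighborhood whose radius depends on $\ell$.

We check the hypotheses of Lemma 6.1, with $m=p-2$. The map $D\tau(\mathbf e)$ is an isometry, so (12) gives (a). The rows of $J_U$ lie within $O(\ell)$ of $W_x$. Lemma 3.2 therefore gives
$$\|J_UJ_{U'}^{\mathsf T}\|\le C(\|r\|+\ell).\tag{13}$$

For (c), every unit vector in the row space of $J_U$ lies within $O(\ell)$ of a tensor
$$\sum_ix_1\otimes\cdots\otimes v_i\otimes\cdots\otimes x_d,\qquad v_i\perp x_i,\quad\|v_i\|=d^{-1/2}.\tag{14}$$
Such a tensor determines the lines $\mathbb Rx_i$. Indeed, contract it in mode $i$ with a vector $w$. If $\langle w,x_i\rangle\ne0$, the result has rank at least two, since $d\ge3$. Otherwise it is a multiple of $\bigotimes_{j\ne i}x_j$, and some such multiple is nonzero.

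Two tensors of the form (14) involve at most four dimensions in each mode. By compactness, their distance is at least $c(\delta)>0$ whenever $|P|\le1-\delta$. This gives the singular value bound in (c) for such pairs, with $L$ independent of $\ell$ for small $\ell$.

Now choose the remaining parameters in order. Take $\alpha$ from Lemma 6.1, for failure probability $\chi/2$. Take $\ell$ and an overlap threshold small enough that (13) is at most $\alpha$ below that threshold. This fixes $Q$, $\varepsilon_1$ and $b_1$. Finally, take the accuracy in Proposition 3.1 small enough that $\|\Theta_U\|\le\eta$. All hypotheses of Lemma 6.1 then hold with high probability at a Gaussian tensor $\mathcal A$.

Put $\rho=e^{-an/(p-2)}$ and
$$B=[\rho^{p-1},2\rho^{p-1}]\times\prod_{j=2}^{p-2}[-\rho^{p-j},0].$$
Its volume is $\rho^{(p-2)(p+1)/2}=e^{-bn}$. With probability at least $1-\chi$, some $U$ satisfies $\Theta_U(\mathcal A+v_n\mathcal Z)\in B$. The tensor $\mathcal A+v_n\mathcal Z$ has the law of $\sqrt{1+v_n^2}\,\mathcal Z$, and scaling does not affect HOPM. It suffices to analyze this tensor, rotated by $U^{-1}$. From now on constants may depend on all the parameters just chosen.

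*Step 3: the shape of $\phi$.* Translate $t$ so that $\bar t=0$. Taylor's theorem gives, on a fixed interval of positive $t$,
$$\phi'(0)\asymp\rho^{p-1},\qquad ct^{p-2}\le-\phi''(t)\le C(t+\rho)^{p-2}.$$
So $\phi'$ has a unique zero $t^*\asymp\rho$ in that interval, and $\xi(t^*)$ is a nondegenerate local maximizer. For $e=t-t^*>0$,
$$-\phi'(t)\asymp e(e+\rho)^{p-2},\qquad \phi(t^*)-\phi(t)\asymp e^2(e+\rho)^{p-2}.\tag{15}$$

*Step 4: the run follows the curve.* Write points as $\xi(t)+\omega$ with $\omega\in V'$. We have $\nabla f(\xi(t))=\phi'(t)\nabla t$ and $\phi''(0)=o(1)$. Hence $-\nabla^2f(\xi(0))$ is within $o(1)$ of a positive semidefinite matrix $H$ that has kernel $\mathbb R\xi'(0)$ and is uniformly positive on $V'$. The diagonal blocks of $H$ are close to $uI$. Put $|\omega|_H=\langle\omega,H\omega\rangle^{1/2}$.

Work in a neighborhood of $\xi(0)$ of small fixed radius $O(\varepsilon)$. There
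$$\nabla f=-H\omega+O(\varepsilon\|\omega\|+|\phi'(t)|),\qquad \|\nabla f\|\asymp\|\omega\|+|\phi'(t)| .$$
By (2), one iteration has displacement $s=-T^{-1}H\omega+O(\varepsilon\|\omega\|+|\phi'(t)|)$. The new coordinates $(t^+,\omega^+)$ satisfy
$$\omega^+=\omega+s-(t^+-t)\xi'(0)+O(\varepsilon\|s\|).$$
Since $H\xi'(0)=0$, identity (3) gives, for small $\varepsilon$,
$$|\omega^+|_H\le(1-c)|\omega|_H+C|\phi'(t)| .$$

Put $C_1=2C/c$ and suppose that $|\omega|_H\le C_1|\phi'(t)|$. Then $|\omega^+|_H\le(1-c/2)C_1|\phi'(t)|$ and $\|s\|=O(|\phi'(t)|)$. Since $\phi''=O(\varepsilon)$, the function $\phi'$ changes between $t$ and $t^+$ by at most $\frac c2|\phi'(t)|$, after decreasing $\varepsilon$. So the two conditions
$$t>t^*,\qquad |\omega|_H\le C_1|\phi'(t)|\tag{16}$$
are preserved.

Start in the nonempty open set where $\varepsilon/3<t<\varepsilon/2$, the inequalities (16) are strict, and $f>\phi(\varepsilon)$. Since $\phi(t)\ge f$ and $f$ is nondecreasing, all iterates have $t<\varepsilon$. Thus (16) holds throughout the run.

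*Step 5: the rate.* Let $\beta_k=\phi(t^*)-\sigma_k$ and $e_k=t_k-t^*$. By (15), (16) and Lemma 2.2,
$$\|x^{(k)}-x^*\|\asymp e_k,\qquad \beta_k\asymp e_k^2(e_k+\rho)^{p-2},\qquad \beta_k-\beta_{k+1}\asymp e_k^2(e_k+\rho)^{2p-4},$$
where $x^*$ has coordinates $\xi(t^*)$. Therefore
$$1-\frac{\beta_{k+1}}{\beta_k}\asymp\beta_k^{(p-2)/p}+e^{-an},\tag{17}$$
and the left side is below $1/2$ for small $\varepsilon$.

The numbers $m_k=\beta_k^{-(p-2)/p}$ thus satisfy $m_0\asymp1$ and $m_{k+1}-m_k\asymp1+e^{-an}m_k$. It follows that $m_k\asymp k$ for $1\le k\le e^{an}$. In this range $\beta_k\ge c\rho^p$, so $e_k\asymp\beta_k^{1/p}$. This proves both sublinear estimates.

As $k\to\infty$, we have $\beta_k\to0$ and $e_k^2\asymp\beta_k\rho^{2-p}$. Then (17) gives $1-R\asymp e^{-an}$. □

**Remark 6.3.** Fix any $\epsilon>0$, and apply the theorem with $1/(p-2)<\epsilon$. It follows that, with high probability, a bound $\|x^{(k)}-x^*\|\le Mk^{-\epsilon}$ valid for all runs on $\mathcal Z$ requires $M\ge e^{cn}$, where $c=c(d,\epsilon)>0$. This is consistent with [16], where the constants and the onset of each rate depend on the run.

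## 7. The slowest linear rate

Let $R(\mathcal A)$ be the supremum of the convergence factors of all runs on $\mathcal A$ whose limit is a local maximizer. For almost every $\mathcal A$ the critical points are nondegenerate and finite in number, and $R(\mathcal A)<1$ [16]. We now determine how close it is to one.

**Theorem 7.1 (Sharp exponent of the slowest linear rate).** *For every fixed $d\ge3$,*
$$-\frac1n\log\big(1-R(\mathcal Z)\big)\longrightarrow\frac{\Sigma_d}2=\frac d4\log(d-1)-\frac{d-2}2\qquad\text{in probability}.$$

*Proof.* Theorem 6.2 with $p=3$ gives the lower bound, since $a<\Sigma_d/2$ and $\chi>0$ are arbitrary.

For the upper bound, consider a nondegenerate local maximizer with value $u\le C_0$. Minus its Hessian is a positive definite matrix $H$ with diagonal blocks $uI$. Every block therefore has norm at most $u$, and $\|T\|\le du$. By (2), the derivative of one iteration is $I-T^{-1}H$. By (3), it multiplies the squared $H$-norm by at most $1-\lambda_{\min}(H)/(d^2u)$. Every run converging to this point thus has factor at most $1-c\lambda_{\min}(H)$.

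It remains to bound $\lambda_{\min}(H)$ from below. Let $N_t$ be the number of local maximizers with $\lambda_{\min}(H)\le t$, counted on the event $\|\mathcal Z\|\le C_0$. At any fixed point of $\mathbb S$, the gradient has independent $N(0,1/n)$ coordinates and $H=uI-M$. Here $u\sim N(0,1/n)$, the matrix $M$ is as in (G3), and $u$, $M$ and the gradient are independent.

The Kac–Rice formula [2] bounds the expected count by the integral over $\mathbb S$ of the gradient density at zero times the expected absolute determinant on the event in question. We have
$$\operatorname{vol}(\mathbb S)\,(n/2\pi)^{d(n-1)/2}=e^{dn/2+o(n)}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. The variable $u$ is confined to $[\lambda_1,\lambda_1+t]$, where $u-\lambda_1\le t$. Integrating over $u$ gives
$$\mathbb EN_t\le t^2e^{dn/2+o(n)}\,\mathbb E\Big[1_{\|M\|\le C}\sup_{\lambda_1\le u\le C}e^{-nu^2/2}\prod_{i\ge2}(u-\lambda_i)\Big].$$

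The quantity in brackets is at most $C^n$. By (G3), we may therefore assume that the spectral distribution is arbitrarily close to $\mu$. This forces $\lambda_1\ge u_0-o(1)$. Bound $\log|x|$ from above by $\log\max(|x|,\epsilon)$, and let $\epsilon\to0$ after $n\to\infty$. Uniformly in $t$ we obtain
$$\mathbb EN_t\le t^2\exp\Big(n\sup_{u\ge u_0}\Sigma(u)+o(n)\Big),\qquad \Sigma(u)=\frac d2-\frac{u^2}2+d\int\log(u-\lambda)\,d\mu(\lambda).$$
For $u\ge u_0$ we have $\Sigma'(u)\le-2\sqrt{d-1}+d/\sqrt{d-1}<0$. Also
$$\int\log(u_0-\lambda)\,d\mu=\tfrac12\log(d-1)+\tfrac12,$$
so $\Sigma(u_0)=\Sigma_d$.

Taking $t=e^{-(\Sigma_d/2+\epsilon)n}$ gives $\mathbb EN_t\to0$ for every $\epsilon>0$. Together with (G1), this proves the upper bound. □

**Remark 7.2.** Theorem 7.1 shows that the upper limit for $a$ in Theorem 6.2 is sharp when $p=3$. We do not prove this for $p>3$. The exponent $\Sigma_d/2$ is approximately $0.0199$, $0.0986$ and $0.2329$ for $d=3,4,5$.
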